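# A sharp level threshold for exactness of the cardinality-indexed formulation on a cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The cardinality-indexed formulation of unsplittable network design records the *level* of each arc, that is, the number of commodities it carries. We ask when integral levels make integrality of the flows redundant. We study a cut of parallel arcs that every commodity crosses once, on an arc of its choice. Suppose that each integer between the smallest and the largest demand occurs between $m\ge 7$ and $\rho m$ times. If every open arc has level at least $2\rho+1$, then, for arbitrary integer capacities, any feasible fractional routing can be replaced by a feasible unsplittable routing with the same levels. Feasibility of such levels is described by one cut-set inequality per demand value. The threshold $2\rho+1$ is best possible for every $\rho\ge1$. For independent uniform demands on a fixed range of at least three values, level four suffices with probability tending to one, and level three does not. The result also extends the convex-order characterization of sums of uniform random variables to sums of at least $2\rho+1$ variables with a common density that varies by a factor of at most $\rho$ on an interval.

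**Keywords:** Combinatorial optimization; Network design; Unsplittable flows; Extended formulation; Majorization

## 1 Introduction

Let $\mathcal A$ be a set of parallel arcs, and let $\mathcal K$ be a set of $n$ commodities that must cross them. Commodity $k$ has demand $d_k\in\mathbb Z_{>0}$, may use any arc, and must use exactly one. Arc $a$ has capacity $u_a\in\mathbb Z_{>0}$. This is the restriction of unsplittable multicommodity network design to a cut that every commodity crosses once.

Anjum, Desai and Murthy (n.d.) strengthen the network design model by indexing each arc by its level. Let the *level capacity* $u_{a\ell}$ be the largest total demand of $\ell$ commodities that fit on $a$. Let $y_{a\ell}$ indicate that $a$ is open at level $\ell$, and let $x^k_{a\ell}$ indicate that $k$ uses $a$ at that level. On a cut, their formulation (CI) has the constraints

$$\sum_{a}\sum_\ell x^k_{a\ell}=1\qquad k\in\mathcal K,\tag{1}$$

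$$\sum_k x^k_{a\ell}=\ell\,y_{a\ell},\qquad \sum_k d_kx^k_{a\ell}\le u_{a\ell}\,y_{a\ell}\qquad\text{for all }a,\ell,\tag{2}$$

$$\sum_\ell y_{a\ell}\le 1,\qquad 0\le x^k_{a\ell}\le y_{a\ell}\qquad\text{for all }a,\ell,k,\tag{3}$$

with $x$ and $y$ binary. Their algorithm branches on arc openings, then on levels, and last on flows. This order raises a question: **once the levels are integral, is it still necessary to branch on the flows?**

For arbitrary demands it is, because the case in which all levels equal three contains 3-Partition (Garey and Johnson, 1979). We show that for demands that fill an interval, the answer is governed by how uneven their histogram is.

**Contributions.** All results on (CI) concern the single cut (1)–(3).

1. *Exactness.* Suppose that every integer in the demand range occurs between $m\ge7$ and $\rho m$ times. If all open arcs have level at least $2\rho+1$, the flows may be left continuous. Such a level vector, with levels summing to $n$, is feasible exactly when it satisfies one explicit inequality per demand value. We prove this under a weaker condition on triples of demand values (Theorems 5 and 6).
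2. *Sharpness.* For every $\rho\ge1$ and every level below $2\rho+1$, exactness fails for some such histogram (Corollary 8). For many independent uniform demands on a fixed range of at least three values, the threshold is four (Corollary 9).
3. *Consequences.* Under the same kind of histogram condition, we obtain a two-inequality test for identical arcs, a rounding bound for real demands, and a description of all possible distributions of a sum of identically distributed random variables (Corollaries 10–12).

Section 2 reviews related work. Section 3 describes the fractional loads, and Section 4 proves the main theorem. Section 5 establishes the threshold, Section 6 derives the consequences, and Section 7 concludes.

## 2 Literature review

**Cardinality indexing and rounding.** Variables indexed by cardinality were used for generalized assignment by Murthy and Ransbotham (2019). Anjum, Desai and Murthy (n.d.) bring them to general networks, determine the single-arc hull, and derive level-aware cut-set inequalities. They do not study the relaxation with integral levels and continuous flows. The slot rounding of Shmoys and Tardos (1993) preserves integral levels, but it can overload an arc by an amount of the order of the demand range.

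**Partitions with prescribed sums.** The perfect packing theorem of Coffman et al. (2000) treats equally many items of each size $1,\dots,j$ in identical bins, without prescribed cardinalities. Equal-sum partitions of $\{1,\dots,n\}$ with prescribed cardinalities arise in graph labeling (Miller et al., 2003; Kotlar, 2016). The necessary "slack condition" studied there is a case of (4) below, and Hoory and Kotlar (2026) give both solvable and unsolvable families that satisfy it. At level two, with every demand value occurring twice, feasibility is NP-complete (Yu et al., 2004).

**Closest work.** The continuous counterpart of our question asks which distributions a sum of random variables with given marginals can have. Constant sums are the subject of complete mixability, which has been established for monotone densities under a mean condition (Wang and Wang, 2011) and for densities with a suitable lower bound (Puccetti et al., 2013). Mao et al. (2019) characterize *all* sums of three or more standard uniform variables by the convex order. Our theorem is discrete, has no rounding error, and allows unequal levels and nonuniform histograms. Its continuous limit contains their characterization as the case $\rho=1$.

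**Methods.** We use the unit transfers of majorization theory, carried out by swaps of consecutive values as in Kotlar (2016). The nested minimal choice in Lemma 3 is in the spirit of the alternating-tree argument of Haxell (1995).

## 3 Mathematical formulations

### 3.1 Fixed levels and the load polytope

Fix binary level variables and delete the closed arcs. Each remaining arc has a level $\ell_a\ge1$, and $\sum_a\ell_a=n$. A *fractional assignment* is a matrix $x\ge0$ with $\sum_ax_a^k=1$ and $\sum_kx^k_a=\ell_a$. Its *loads* are $s_a=\sum_kd_kx_a^k$. It is *unsplittable* if it is binary, and it *fits* if $s\le u$.

Let $I$ be the set of integers from the smallest demand to the largest, and let $V=|I|$. Let $\sigma(j)$ be the sum of the $j$ smallest demands. For $B\subseteq\mathcal A$ write $s(B)=\sum_{a\in B}s_a$, and similarly $\ell(B)$ and $u(B)$. Define

$$\mathcal B=\{s\in\mathbb R^{\mathcal A}:\ s(\mathcal A)=\sigma(n),\ \ s(B)\ge\sigma(\ell(B))\ \text{ for all }B\subseteq\mathcal A\}.$$

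**Lemma 1.** *The loads of every fractional assignment lie in $\mathcal B$. For an integer vector $u$, the polytope $\mathcal B\cap\{s\le u\}$ is nonempty if and only if*

$$u(B)\ge\sigma(\ell(B))\qquad B\subseteq\mathcal A,\tag{4}$$

*and its vertices are then integral. Condition (4) is equivalent to*

$$\sum_a\min\{u_a,t\ell_a\}\ \ge\ \sum_k\min\{d_k,t\}\qquad t\in I.\tag{5}$$

*Proof.* The arcs of $B$ carry $\ell(B)$ commodities in total and at most one unit of each, so $s(B)\ge\sigma(\ell(B))$.

Since $\sigma$ is convex, $B\mapsto\sigma(\ell(B))$ is an integer-valued supermodular function with base polytope $\mathcal B$. Such a polytope meets $\{s\le u\}$ exactly when $u(B)$ is at least the function value for every $B$. For integer $u$, the intersection is integral (Edmonds, 1970; Fujishige, 2005).

Because $\sum_a\ell_a=n$, inequality (5) can be written as $\sum_a(t\ell_a-u_a)^+\le\sum_k(t-d_k)^+$. This says that $u(B)\ge t\,\ell(B)-\sum_k(t-d_k)^+$ for all $B$. For $j\ge1$, the maximum of $tj-\sum_k(t-d_k)^+$ over $t\in I$ is $\sigma(j)$, attained at the $j$-th smallest demand. ∎

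### 3.2 Exact and regular demands

**Definition 1.** The demands are *$\lambda$-exact* if the following holds for every set of arcs, all integer capacities and all levels $\ell_a\ge\lambda$: whenever a fractional assignment fits, an unsplittable assignment with the same levels fits.

**Example 1.** Let the demands $1,2,3$ occur $5,2,5$ times, and take four arcs of level 3 and capacity 6. The assignment $x\equiv1/4$ fits. In an unsplittable assignment every arc would be full and would need a commodity of demand 2, but there are only two. The demands are not 3-exact.

The obstruction is a rare value lying between two frequent ones. The next definition excludes this pattern. Let $h(v)$ be the number of commodities of demand $v$.

**Definition 2.** For an integer $\lambda\ge3$, put $\omega(v)=\max\{7/2,\ h(v)/(\lambda-1)\}$. The demands are *$\lambda$-regular* if

$$h(v)\ \ge\ \omega(p)+\omega(q)\qquad\text{for all }p<v<q\text{ in }I.\tag{6}$$

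If $7\le m\le h(v)\le\rho m$ on $I$ and $\lambda\ge2\rho+1$, then $\omega\le m/2$, so the demands are $\lambda$-regular.

## 4 Unsplittable loads from exchange trees

Throughout this section, the demands are $\lambda$-regular and all levels are at least $\lambda$. Shifting all demands by a constant shifts each load by that constant times its level, so we may assume $I=\{1,\dots,V\}$.

We move one unit of load at a time through a chain of swaps between consecutive demands. The difficulty is that no commodity may take part in two swaps of the same chain.

### 4.1 Exchange trees

Fix an unsplittable assignment. We call the integers $1,\dots,V-1$ *gaps*. Gap $g$ stands for a swap of the demands $g$ and $g+1$.

**Definition 3.** An *exchange tree* is a tree rooted at an arc. Its nodes are distinct arcs and distinct gaps, which alternate along every branch. Each edge is labeled by a commodity carried by its arc endpoint, as follows.

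- An edge from gap $g$ down to an arc has a label of demand $g$, the *entry* of that arc.
- An edge from an arc down to gap $g$ has a label of demand $g+1$, an *exit* of that arc.

No commodity labels two edges. The root has no entry.

Consider a path $a_0,g_1,a_1,\dots,g_j,a_j$ from the root. To *pivot* on it, swap the two commodities that label the path at each gap. All levels are preserved. The load of $a_0$ falls by one, that of $a_j$ rises by one, and the other loads are unchanged. We may also close a path by taking $a_j=a_0$, with a last label that differs from the first. Pivoting then preserves all loads.

To *rehang* a node is to replace its parent edge by a correctly labeled edge from a node outside its subtree, using a commodity that is not already a label. The result is an exchange tree with the same nodes.

Let $G$ be the gap set of a tree, and put $G^0=G\cup\{0\}$. A *floor* is a value $v\in G$ with $v-1\notin G^0$. A *ceiling* is a value $c\notin G^0$ with $c-1\in G^0$. If there are $r$ floors, then floors and ceilings alternate:

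$$1\le c_0<v_1<c_1<\dots<v_r<c_r\le V.$$

Fix a root and a set $\mathcal X$ of excluded arcs that does not contain it, and consider trees that avoid $\mathcal X$. A tree with gap set $G$ is *maximal* if no such tree has gap set $G\cup\{g\}$ with $g\notin G$. This property depends on the tree only through $G$. A tree is *complete* if it contains every arc outside $\mathcal X$ that carries a demand in $G$. Any tree can be completed by attaching leaves.

**Lemma 2.** *In a maximal tree, let a commodity of demand $w$ lie on an arc of the tree and not be its entry. Then $w-1\in G^0$. Thus $w$ is a ceiling, or an element of $G$ that is not a floor.*

*Proof.* Otherwise the commodity is not a label, and it can serve as an exit to the new gap $w-1$. ∎

### 4.2 Maximal trees

**Lemma 3.** *Let $T$ be a maximal tree avoiding $\mathcal X$ whose gap set $G$ has $r\ge1$ floors. Suppose that the arcs of $\mathcal X$ carry at most $2(r-1)$ commodities with demand in $G$. Then $r=1$, and the floor $v$ and the ceilings $p<v<q$ have the following property.*

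**(E)** *Each arc that carries demand $v$ carries exactly one commodity of demand $v$, exactly $\lambda-1$ commodities of demand $p$ or $q$, and nothing else. None of these arcs is the root. Together they carry all commodities of demand $p$ or $q$, and at least four of them carry demand $p$.*

*Proof.* We use induction on $|G|$, for all sets $\mathcal X$ at once.

A *floor arc* is an arc outside $\mathcal X$ that carries a floor demand. By Lemma 2, that commodity is its entry in every tree with gap set $G$ that avoids $\mathcal X$ and contains the arc. Hence a floor arc carries only one floor demand and is not the root. By (6) and $\omega\ge7/2$, the number $N$ of floor arcs satisfies

$$N\ \ge\ \sum_{i=1}^r h(v_i)-2(r-1)\ \ge\ \sum_{j=0}^r\omega(c_j)+\tfrac32(r-1).\tag{7}$$

Call a floor arc *pure* if all its other commodities have ceiling demands, and *mixed* otherwise. By Lemma 2, a mixed arc carries a commodity other than its entry with demand in $G$.

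Call a gap *marked* if it is a floor or equals $c-1$ for a ceiling $c$. Let $D(a)$ be the set of gaps below arc $a$. A floor arc $a$ is *removable* if it is mixed and $D(a)$ contains no marked gap.

*Step 1: either some arc is removable or the conclusion holds.* Among complete trees with gap set $G$, choose one that maximizes the number of ceilings $c$ for which gap $c-1$ is a child of a pure arc. Suppose that no floor arc is removable.

At most $r-1$ floor arcs have a floor below them. To see this, map each such arc $a$ to a floor of least depth in $D(a)$. If two arcs had the same image, one would lie below the other. The parent of the lower arc would then be a shallower floor below the upper arc, which is impossible. So the map is injective, and a floor of least depth in the whole tree is not an image.

Every other floor arc distributes a charge of at least one among the ceilings.

- A pure arc charges $1/(\lambda-1)$ to the demand of each commodity other than its entry.
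- A mixed arc $a$ charges $1$ to some ceiling $c$ with $c-1\in D(a)$. Such a ceiling exists because $a$ is not removable.

The subtrees of these arcs contain no floors and are therefore disjoint. Hence at most one mixed arc charges a given ceiling.

Suppose that a mixed arc $a$ charges $c$ and a pure arc $b$ carries demand $c$. The subtree of $a$ contains no floor arc except $a$. So $b$ is outside it, and the parent of $c-1$ is not pure. We can rehang $c-1$ under $b$, which contradicts the choice of the tree.

Each ceiling $c$ is therefore charged either exactly $1$ by a mixed arc, or at most $h(c)/(\lambda-1)$ by pure arcs. This gives

$$N\le r-1+\sum_j\omega(c_j).$$

Comparison with (7) shows that $r=1$ and that equality holds throughout. Each of the two ceilings $c$ is charged exactly $\omega(c)\ge7/2$, so all floor arcs are pure. Each of them distributes a charge of exactly one, so it has level $\lambda$. Finally, they carry all $h(c)\ge\frac72(\lambda-1)$ commodities of demand $c$, so at least four of them carry $c$. Since $r=1$, no excluded arc carries demand $v$. This proves (E).

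*Step 2: no arc is removable.* Suppose that $a$ is removable and has entry demand $v$. Consider all trees with gap set $G$, complete or not, that avoid $\mathcal X$, contain $a$, and have no marked gap in $D(a)$. Choose one in which the subtree of $a$ has the fewest nodes. Let $D$ and $\mathcal Y$ be the gaps and the arcs of this subtree, with $a\in\mathcal Y$, and put $G'=G\setminus D$.

We claim that every commodity on an arc $b\in\mathcal Y$ with demand in $G'$ is an exit or is the entry of $a$. Any other such commodity is not a label, because all other entries in the subtree have demands in $D$. We can use it to rehang $b$ under a gap of $G'$. If $b\ne a$, this shrinks the subtree of $a$. If $b=a$, the floor commodity of $a$ is no longer its entry, contrary to Lemma 2. This proves the claim.

Since $a$ is mixed, the claim implies $D\ne\emptyset$. Let $D$ consist of $t\ge1$ maximal intervals. No gap of $D$ is marked, so each interval $[i,j]$ has $j+1\in G'$. The floors of $G'$ are these $t$ values $j+1$ and the $r$ old floors.

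The exits in the subtree with demand in $G'$ are exactly the exits to the $t$ gaps $j$. By the claim, the number of commodities with demand in $G'$ on the arcs of $\mathcal X\cup\mathcal Y$ is at most

$$2(r-1)+t+1\ \le\ 2(r+t-1).$$

Delete the subtree of $a$. The remaining tree avoids $\mathcal X\cup\mathcal Y$ and has $r+t\ge2$ floors. By induction, it is not maximal among trees avoiding $\mathcal X\cup\mathcal Y$. Hence some such tree $T'$ has gap set $G'\cup\{g\}$ with $g\notin G'$.

The tree $T'$ contains the gap $v$ and no arc of $\mathcal Y$, so we can attach the deleted subtree under $v$. There are two cases.

- If $g\notin G$, we obtain a tree avoiding $\mathcal X$ with gap set $G\cup\{g\}$. This contradicts maximality.
- If $g\in D$, delete the old parent edge of $g$ and identify the two copies of $g$. We obtain a tree with gap set $G$ in which the subtree of $a$ is a proper part of the old one. This contradicts the minimal choice. ∎

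### 4.3 Transferring one unit of load

Structure (E) can occur when (6) holds with equality. The next proof removes it by a pivot that preserves all loads.

**Lemma 4.** *Let an unsplittable assignment have loads $s$ with $s_{a_0}/\ell_{a_0}>s_b/\ell_b$. Then there is an unsplittable assignment with the same levels in which the load of $a_0$ is one lower, the load of $b$ is one higher, and all other loads are unchanged.*

*Proof.* Take $\mathcal X=\emptyset$. Among all unsplittable assignments with these levels and loads, and all their exchange trees rooted at $a_0$, choose a tree $T$ with the most gaps. Complete it, and let $G$ be its gap set. If $b\in T$, pivot on the path to $b$. We assume $b\notin T$ and derive a contradiction.

Comparing averages, $a_0$ carries a demand $w$ and $b$ carries a demand $w'<w$. By Lemma 2, $w-1\in G$, and by completeness, $w'\notin G$. Hence $G$ has a floor. Lemma 3 gives (E), with

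$$G=\{1,\dots,p-1\}\cup\{v,\dots,q-1\}.$$

Since $b$ is not a floor arc, $w'\ne p$. Therefore $p<w'<v$, and $v\ge p+2$. By Lemma 2 and (E), each arc of $T$ that is not a floor arc has all its demands in $G\setminus\{v\}$.

The only possible children of a floor arc are the gaps $p-1$ and $q-1$. At least four floor arcs carry demand $p$, so one of them, say $a_1$, is a leaf of $T$.

For the same assignment, take a tree $T_1$ rooted at $a_1$ with the most gaps, and let $G_1$ be its gap set. Lemma 2 gives $v-1\in G_1$ and $p-1\in G_1\cup\{0\}$. Suppose that $p\notin G_1$. Then $p$ is a ceiling of $G_1$, and $G_1$ has a floor because $v-1>p$. Lemma 3 now says that the root $a_1$ carries no ceiling demand, which is false. Hence $p\in G_1$.

Consider the path in $T_1$ from $a_1$ to gap $p$. An arc of $T$ can exit to a gap outside $G$ only through a commodity of demand $v$. An arc entered from a gap of $G$ belongs to $T$. If it carries demand $v$, that commodity is its only one with demand in $G$, and so is its entry.

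It follows that the path cannot leave $G$ after visiting it. The path ends at $p\notin G$, so it never visits $G$. Every arc of $T$ on the path must therefore exit to gap $v-1$. Since that gap occurs only once, $a_1$ is the only arc of $T$ on the path.

Close the path with a commodity of demand $p$ on $a_1$, and pivot. All loads are preserved, and the leaf $a_1$ is the only arc of $T$ that changes. Deleting this leaf leaves an exchange tree for the new assignment with gap set $G$. It is maximal by the choice of $T$, so (E) holds again.

However, $a_1$ has traded the demands $p$ and $v$ for $p+1$ and $v-1$. It no longer carries demand $v$, but it still carries $\lambda-2\ge1$ commodities of demand $p$ or $q$. This contradicts (E). ∎

**Theorem 5.** *If the demands are $\lambda$-regular and all levels are at least $\lambda$, every integer point of $\mathcal B$ is the load vector of an unsplittable assignment.*

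*Proof.* Let $s\in\mathcal B$ be integral, and number the arcs so that $s_a/\ell_a$ is nondecreasing. Fill the arcs in this order with the commodities sorted by nondecreasing demand. The resulting loads $s'$ have the same total as $s$, and the definition of $\mathcal B$ gives

$$s'_1+\dots+s'_t\ \le\ s_1+\dots+s_t\qquad\text{for every }t.\tag{8}$$

Suppose that $s'\ne s$. Let $i$ be the first index at which they differ, so that $s'_i<s_i$. Let $j>i$ be the first index with $s'_j>s_j$. Then

$$s'_j/\ell_j>s_j/\ell_j\ge s_i/\ell_i>s'_i/\ell_i,$$

and Lemma 4 moves one unit from $j$ to $i$. Inequality (8) was strict for $i\le t<j$, so it still holds. The distance $\|s-s'\|_1$ falls by two, and repeating the step reaches $s$. ∎

## 5 The level threshold

### 5.1 Exactness and level-aware cut-set inequalities

Written in the level variables, (5) becomes

$$\sum_{a}\sum_\ell\min\{u_{a\ell},\,t\ell\}\,y_{a\ell}\ \ge\ \sum_k\min\{d_k,t\}\qquad t\in I.\tag{9}$$

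The largest and the smallest $t$ give the capacity and count cut-set inequalities (33) and (34) of Anjum, Desai and Murthy (n.d.), specialized to our cut. For regular demands and large enough levels, the intermediate values of $t$ complete the description.

**Theorem 6.** *Every $\lambda$-regular family of demands is $\lambda$-exact. Moreover, for such demands let $y$ be binary with*

$$\sum_\ell y_{a\ell}\le1\ \text{ for all }a,\qquad \sum_{a,\ell}\ell\,y_{a\ell}=n,\qquad y_{a\ell}=0\ \text{ for }\ell<\lambda.$$

*Then the following are equivalent:*

1. *$y$ extends to a binary solution of (1)–(3);*
2. *$y$ extends to a solution of (1)–(3) with continuous $x$;*
3. *$y$ satisfies the $V$ inequalities (9).*

*If the unit routing cost on each arc is the same for all commodities, the minimum routing costs in the first two cases are equal.*

*Proof.* If a fractional assignment fits, Lemma 1 gives an integer point of $\mathcal B\cap\{s\le u\}$, and Theorem 5 realizes it. This proves exactness.

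Now apply Lemma 1 with the capacities $u_{a\ell_a}$. The second statement implies the third. The third gives an integer point of the corresponding polytope, and hence the first. The first trivially implies the second.

The routing cost is linear in $s$. Its minimum over the polytope is a lower bound for continuous flows and is attained at an integer vertex, which Theorem 5 realizes. ∎

### 5.2 Sharpness

**Proposition 7.** *Let $\lambda\ge2$. Suppose that some value $v$ has $h(v)\ge1$ and*

$$2\min\{h(v-1),h(v+1)\}\ \ge\ (\lambda-1)h(v)+4\lambda+1.$$

*Then the demands are not $\lambda$-exact.*

*Proof.* Take $N=h(v)+2$ *central* arcs of level $\lambda$, and put $R=N\lambda-h(v)$. Give central arc $a$ the capacity $\lambda v+\varepsilon_a$. Here $\varepsilon_a=0$ if $\lambda$ is odd, and the $\varepsilon_a$ alternate $+1,-1,\dots$ if $\lambda$ is even. Their sum $\varepsilon\in\{0,1\}$ has the parity of $R$.

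Set aside all commodities of demand $v$, together with $(R+\varepsilon)/2$ of demand $v+1$ and $(R-\varepsilon)/2$ of demand $v-1$. By hypothesis, at least $\lambda$ commodities remain on each side of $v$. Put the remaining smaller demands on one further arc and the remaining larger demands on another. Give these two arcs capacities equal to their loads.

Assign to central arc $a$ the amounts

$$\frac{h(v)}N,\qquad \frac12\Big(\frac RN+\varepsilon_a\Big),\qquad \frac12\Big(\frac RN-\varepsilon_a\Big)$$

of the demands $v$, $v+1$ and $v-1$, spread evenly over the commodities set aside. These amounts are nonnegative because $R/N>\lambda-1\ge1$. They define a fractional assignment that fills every arc.

An unsplittable assignment that fits must also fill every arc. The two further arcs must then carry the smallest and the largest demands, so the central arcs share the demands set aside. A sum of $\lambda$ terms $\pm1$ has the parity of $\lambda$, whereas $\varepsilon_a$ does not. Each of the $h(v)+2$ central arcs therefore needs a commodity of demand $v$, which is impossible. ∎

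Each capacity in this construction is the total demand of some $\ell_a$ commodities. Hence $u_{a\ell_a}=u_a$, and the fractional assignment solves (1)–(3).

**Corollary 8 (Threshold).** *Let $\rho\ge1$, and let $\lambda\ge2$ be an integer.*

1. *If $\lambda\ge2\rho+1$, then all demands with $7\le m\le h(v)\le\rho m$ on $I$ are $\lambda$-exact.*
2. *If $\lambda<2\rho+1$, then for every $V\ge3$ and all sufficiently large $m$, some demands with $m\le h(v)\le\rho m$ on $V$ consecutive values are not $\lambda$-exact.*

*Proof.* The first part follows from Theorem 6. For the second, give one interior value multiplicity $m$ and all others multiplicity $\lfloor\rho m\rfloor$, and apply Proposition 7. ∎

**Corollary 9 (Random demands).** *Let the demands be independent and uniform on $V\ge3$ consecutive positive integers. If $n\ge9V$, they are 4-exact with probability at least $1-2Ve^{-n/(75V)}$. For fixed $V$ and $n\to\infty$, they fail to be 3-exact with probability at least $1/3-o(1)$.*

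*Proof.* By the Chernoff bound, with the stated probability every $h(v)$ lies between $0.8n/V$ and $1.2n/V$. Corollary 8 then applies with $\rho=3/2$.

For the second claim, fix three consecutive values. The probability that two of their counts differ by less than seven tends to zero. By symmetry, the middle count is thus at least seven below both others with probability $1/3-o(1)$. Apply Proposition 7 with $\lambda=3$. ∎

An exactly flat histogram with $m\ge7$ has threshold three, so sampling fluctuations alone raise the threshold by one.

## 6 Consequences

The first consequence does not prescribe the levels in advance.

**Corollary 10 (Identical arcs).** *Consider $N$ arcs of integer capacity $u$, and write $n=\lambda N+e$ with $0\le e<N$. If $\lambda\ge3$ and the demands are $\lambda$-regular, the commodities can be routed unsplittably if and only if*

$$\sigma(n)\le Nu\qquad\text{and}\qquad\sigma\big(e(\lambda+1)\big)\le eu.$$

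*Proof.* In any routing, the $e$ arcs with the most commodities carry at least $e(\lambda+1)$ of them. Both conditions are therefore necessary.

Conversely, give $e$ arcs level $\lambda+1$ and the others level $\lambda$. The function $j\mapsto\sigma(j\lambda+\min\{j,e\})-ju$ is convex on $\{0,\dots,e\}$ and on $\{e,\dots,N\}$. It is nonpositive at $0$, $e$ and $N$, and hence everywhere. This gives (4), and Lemma 1 and Theorem 5 apply. ∎

For demands that are not repeated integers, the result survives with an overload that depends on the resolution at which the histogram is regular.

**Corollary 11 (Real demands).** *Let real demands lie in the windows $(\delta+(v-1)w,\ \delta+vw]$, $v=1,\dots,V$, and suppose that their window indices are $\lambda$-regular. For every fractional assignment with levels $\ell_a\ge\lambda$ and loads $s_a$, there is an unsplittable assignment with the same levels and loads less than $s_a+(\ell_a+1)w$.*

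*Proof.* Replace each demand by its window index, and let $\tilde s$ be the resulting fractional loads. Then $\ell_a\delta+w\tilde s_a<s_a+\ell_aw$. Theorem 6 gives an unsplittable assignment with index loads at most $\lceil\tilde s_a\rceil$. Its true loads are at most $\ell_a\delta+w\lceil\tilde s_a\rceil$. ∎

Finally, write $\nu\le_{\rm cx}\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for every convex function $\varphi$. We use the theorem of Strassen (1965): if $\mu$ has bounded support and $\nu\le_{\rm cx}\mu$, there are random variables $X\sim\mu$ and $Y\sim\nu$ with $\mathbb E[X\mid Y]=Y$.

**Corollary 12 (Sums of random variables).** *Let $\mu$ be a probability measure on $[0,1]$ with a density between $\alpha>0$ and $\rho\alpha$, and let $\lambda\ge2\rho+1$ be an integer. A probability measure $\nu$ is the distribution of $(X_1+\dots+X_\lambda)/\lambda$ for some possibly dependent $X_i\sim\mu$ if and only if $\nu\le_{\rm cx}\mu$.*

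*Proof.* Necessity is Jensen's inequality. For sufficiency, take $X$ and $Y$ from Strassen's theorem, and fix $V$. The joint distribution $\pi$ of $J=\lfloor VY\rfloor$ and $W=\lceil VX\rceil$ satisfies

$$j\,\pi(J=j)\le\sum_vv\,\pi(j,v)\le(j+2)\,\pi(J=j),\qquad(\lambda-1)\,\pi(W=v)\ge2\,\pi(W=v')$$

for all $j$ and all $v,v'\in\{1,\dots,V\}$. These inequalities are linear with integer coefficients. Hence some rational distribution $\pi'$ satisfies them and is within total variation distance $1/V$ of $\pi$.

Let $N$ be a large common denominator of its entries. Create $\lambda N\pi'(W=v)$ commodities of demand $v$, and $N\pi'(J=j)$ arcs of type $j$, each with level $\lambda$ and capacity $\lambda(j+2)$. Dividing row $j$ of $\pi'$ equally among the arcs of type $j$ gives a fractional assignment that fits. For large $N$ the demands are $\lambda$-regular, so an unsplittable assignment fits.

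Choose an arc uniformly at random, and let $J'$ be its type. List its demands in random order and divide them by $V$. As $V\to\infty$, the distribution of each coordinate tends to $\mu$, and that of $J'/V$ tends to $\nu$. The difference between $(J'+2)/V$ and the average of the coordinates is nonnegative and has expectation at most $2/V$. The distribution of the average therefore tends to $\nu$. Any weak limit point of these random vectors is the required $(X_1,\dots,X_\lambda)$. ∎

We do not claim that $2\rho+1$ is the best threshold in Corollary 12, since the examples of Proposition 7 rely on parity.

## 7 Conclusions and future research

On a single cut, integral levels can account for all the integrality of an unsplittable routing. Suppose that the demands fill an interval, with multiplicities of at least seven that differ by a factor of at most $\rho$. Then this happens for all capacities once every open arc has level at least $2\rho+1$, and no smaller threshold works for the whole class. In that regime, $V$ inequalities in the level variables replace the flow variables.

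The results have three limitations. They do not cover commodities that are restricted to certain arcs or coupled across several cuts. They require at least seven commodities at each interior demand value. Finally, although feasibility of given levels can be checked in polynomial time, the recursion in Lemma 3 is not shown to construct the routing in polynomial time when $V$ is part of the input.

Three questions follow. Does the threshold $2\rho+1$ remain valid for all multiplicities? How large can the unavoidable overload be below the threshold? Can the exchange trees be found in polynomial time, so that they serve as a rounding procedure at nodes of the search tree where the levels are already integral?

## References

M. S. Anjum, J. Desai, and I. Murthy. A cardinality-indexed extended formulation with valid inequalities for unsplittable multicommodity network design. Manuscript, n.d.

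E. G. Coffman Jr., C. Courcoubetis, M. R. Garey, D. S. Johnson, P. W. Shor, R. R. Weber, and M. Yannakakis. Bin packing with discrete item sizes, Part I: Perfect packing theorems and the average case behavior of optimal packings. *SIAM Journal on Discrete Mathematics*, 13(3):384–402, 2000.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

P. E. Haxell. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11:245–248, 1995.

S. Hoory and D. Kotlar. Solvable and unsolvable instances of the equal sum partition problem. arXiv:2605.06071, 2026.

D. Kotlar. Distance magic labeling in complete 4-partite graphs. *Graphs and Combinatorics*, 32:1027–1038, 2016.

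T. Mao, B. Wang, and R. Wang. Sums of standard uniform random variables. *Journal of Applied Probability*, 56(3):918–936, 2019.

M. Miller, C. Rodger, and R. Simanjuntak. Distance magic labelings of graphs. *Australasian Journal of Combinatorics*, 28:305–315, 2003.

I. Murthy and S. Ransbotham. A new extended formulation of the generalized assignment problem and some associated valid inequalities. *Discrete Applied Mathematics*, 271:119–143, 2019.

G. Puccetti, B. Wang, and R. Wang. Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance: Mathematics and Economics*, 53(3):821–828, 2013.

D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

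B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102(10):1344–1360, 2011.

W. Yu, H. Hoogeveen, and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling*, 7(5):333–348, 2004.
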